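# Locally Near-Minimax Classification of Finite-Precision Data with Stratified Dyadic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic decision trees are known to be nearly minimax over several classes of distributions. This paper determines how well one rule can adapt to *every* distribution. The setting is binary classification from $n$ examples with a fixed number of features, each recorded to $\Theta(\log n)$ bits. The benchmark for a distribution is the minimax excess risk of a learner who knows it up to three changes: a partial, nearly mass-preserving, $\Lambda$-bi-Lipschitz rearrangement of the labels, added label noise, and an exchange of the classes. For $\Lambda$ between a large constant and $\exp\sqrt{\log n\log\log n}$, the best possible ratio to this benchmark, allowing an additive $2/n$, is $n^{\Theta(\log\log\Lambda/\log\Lambda)}$. At the top of this range the ratio is $n^{o(1)}$, but it exceeds every power of $\log n$. The upper bound is attained by a *stratified* dyadic tree that is given the feature marginal. A version using only the labeled sample attains the same ratio when the marginal in the benchmark is replaced by an empirical copy. That version also attains the minimax exponent for mixtures of sets of distinct integer dimensions, the largest at least two, each with its own box-counting decision boundary. On planar mixtures its excess risk is at most $n^{-1/2+o(1)}$, while that of Scott and Nowak's rule can be at least of order $n^{-1/3}$.

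## I. Introduction

Scott and Nowak [1] showed that one penalized dyadic decision tree (DDT) adapts to the noise near the Bayes boundary, to the dimension of the data, to irrelevant features, and to boundary regularity up to Lipschitz. Each property comes with its own class of distributions and its own lower bound. In particular, the geometry of the features is summarized by one exponent. Real features may have different dimensions in different places and at different scales. We ask whether one rule can adapt to all such geometry, and at what cost.

To pose the question without choosing a class, we attach a benchmark to each distribution. It is the minimax excess risk over the problems obtained by moving labels along a partial $\Lambda$-bi-Lipschitz map that nearly preserves mass, adding label noise, and possibly exchanging the classes. We assume fixed dimension and features on a grid of polynomial size, and we let $\Lambda$ range from a large constant to $\exp\sqrt{\log n\log\log n}$. There are three main results.

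**Adaptivity to Every Distribution:** One rule, given the marginal, is within a factor $n^{O(\log\log\Lambda/\log\Lambda)}$ and an additive $2/n$ of the benchmark, for every marginal and every regression function. Without the marginal, the same holds for the benchmark computed on an empirical copy of the marginal (Theorem 4).

**The Price of Adaptivity:** Every rule loses a factor $n^{\Omega(\log\log\Lambda/\log\Lambda)}$ on some distribution, under either benchmark, even if it knows the marginal (Theorem 3).

**Focus on Several Manifolds:** Suppose the data mix sets of distinct integer dimensions up to $d^*\ge2$, each with its own box-counting decision boundary. Using only the labeled sample, the rule attains the minimax exponent $1/d^*$. The rule of [1] does not, already for a line inside a square (Theorem 5 and Proposition 1).

The rule first divides the feature space into *strata*, each of which looks the same from all of its points at every scale. It then fits a tree in each stratum, paying only for changes of label between parent and child. A stratum has many bi-Lipschitz symmetries. We show that whatever signal the tree fails to resolve can, after attenuation, be hidden from every learner by a random symmetry. The oracle inequality for the tree thereby becomes a minimax lower bound, one distribution at a time.

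The benchmark permits added noise, so it concerns the regime of [1], with rates no faster than $n^{-1/2}$. It gives no credit for Tsybakov's fast rates [2], for smoothness beyond Lipschitz, or for connectivity of clusters.

Section II defines the rule and Section III gives its oracle inequality. Section IV introduces the benchmark and the lower bounds. Section V contains the adaptivity theorems, Section VI treats computation, and Section VII concludes. Proofs are in Section VIII.

### A. Notation

Fix $d\ge1$ and $a\ge1$. Let $M=2^L$ satisfy $n\le M\le n^a$, and let
$$\mathcal X=\{0,1/M,\dots,(M-1)/M\}^d$$
carry the maximum norm. A *cell* is a product of half-open dyadic subintervals of $[0,1)$ of length at least $1/M$. There are at most $(2M)^d$ cells. Put $\lambda=\log\big(2n(2M^2)^d\big)$, which is of order $\log n$.

Labels are $\pm1$. A distribution is a pair $P=(\mu,\theta)$, where $\mu$ is the law of $X$ and $\theta(x)=\mathbb E[Y\mid X=x]$. The excess risk of a classifier $f$ on a set $S$ is
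$$\mathcal E_P(f;S)=\sum_{x\in S}\mu(x)|\theta(x)|\,\mathbb I\{f(x)\theta(x)<0\},$$
and $\mathcal E_P(f)=\mathcal E_P(f;\mathcal X)$. For a possibly randomized rule $\hat f$ trained on $n$ independent examples, write $r(\hat f,P)=\mathbb E\,\mathcal E_P(\hat f)$. The minimax risk of a class $\mathcal D$ is
$$\mathfrak M(\mathcal D)=\inf_{\hat f}\sup_{P\in\mathcal D}r(\hat f,P).$$

Throughout,
$$\Lambda_0\le\Lambda\le\Lambda_n:=\exp\sqrt{\log n\log\log n},\qquad \varepsilon(\Lambda)=\frac{\log\log\Lambda}{\log\Lambda},\qquad n\ge n_0 .$$
Here $\Lambda_0$ is a large absolute constant. The positive constants $n_0,c,C$ depend only on $d$ and $a$, and in Theorem 5 also on the constant of the class. Since $\varepsilon$ is decreasing,
$$\varepsilon(\Lambda)\log n\ \ge\ \tfrac12\log\Lambda_n .\tag{1}$$
Thus fixed powers of $\Lambda$ and of $\log n$ are at most $n^{C\varepsilon(\Lambda)}$.

Let $\hat\mu$ be the empirical distribution of $n+1$ independent draws from $\mu$. Call a distribution $\nu$ *close* to $\mu$ if its support lies in that of $\mu$ and
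$$\big|\sqrt{\nu(A)}-\sqrt{\mu(A)}\big|\le\sqrt{\lambda/n}\quad\text{for every cell }A.$$
This implies $\nu(A)\le2\mu(A)+2\lambda/n$. Okamoto's inequalities (see [1, Lemma 4]) give $\mathbb P(|\sqrt{\hat p}-\sqrt p|\ge u)\le2e^{-Nu^2}$ for a binomial proportion based on $N$ trials. Hence $\hat\mu$ is close to $\mu$ with probability at least $1-1/n$.

### B. Adaptivity in Classification

Work on trees after [1] includes exact optimization and oracle bounds [3], decorated trees under margin and Besov conditions [4], and minimax rates for non-dyadic trees over sparse anisotropic Besov classes [5]. Adaptation to intrinsic dimension is also known for nearest neighbor regression [6] and kernel methods [7]. Minimax optimality in this literature is established over classes described by a few exponents.

Chaudhuri and Dasgupta [8] and Balsubramani et al. [9] give bounds that depend on the individual distribution and allow general marginals. These describe nearest neighbor rules and compare such rules with one another. The benchmark used here is a lower bound for all rules.

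Our formulation follows Donoho's theorem that thresholding is nearly minimax over solid, orthosymmetric sets [10]. It also follows work on estimating discrete distributions in competition with an oracle that knows them up to relabeling [11], [12]. Dughmi and Pour [13] study competition with learners tailored to the marginal, in the realizable setting. We know of no published determination of the price of adaptation for noisy classification with arbitrary marginals.

### C. Sources of the Techniques

Grouping points by local mass growth appears in dimension-induced clustering [14], and separating manifolds before learning on them appears in [15]. Decomposing a measure into uniformly branching pieces is a device from fractal geometry [16], [17]. Lemma 1 is an exact, one-pass form of it.

Spatially decomposed penalties come from [18] and [1]. Deng and Hsu [19] let a node keep its parent's predictor unless the data justify a change. The recursion behind Lemma 2 is the one used to prove Frostman's lemma [20]. Our lower bounds use the second moment method for hidden structures, as in [21], and Cantor sets that are far from Lipschitz equivalent, a theme of [22].

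## II. Stratified Dyadic Decision Trees

### A. Strata

Let $B=2^t$ satisfy $B\le\Lambda<2B$, and let $H=\lceil L/t\rceil$. Write each coordinate of $Mx$ with $H$ digits in base $B$. For $0\le h\le H$, the *level-$h$ cube* $A_h(x)$ consists of the points that share the first $h$ digits of $x$ in every coordinate. Cubes are cells. The level-$0$ cube is $\mathcal X$, level-$H$ cubes are points, and a cube has at most $B^d$ children.

A set $S$ is *regular* if there are numbers $b_0,\dots,b_{H-1}$ such that every level-$h$ cube meeting $S$ has exactly $b_h$ children meeting $S$.

**Lemma 1** *Every subset of $\mathcal X$ can be partitioned into at most $(dt+1)^H$ regular sets.*

*Proof:* We work upward, maintaining in each level-$h$ cube a partition into pieces that are regular below that cube. The shapes $(b_h,\dots,b_{H-1})$ of these pieces will be distinct and will consist of powers of two. A point is one piece, with the empty shape.

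Consider a cube and a shape $\tau$, and suppose $j$ of its children contain a piece of shape $\tau$. Use the binary expansion of $j$ to divide these pieces into groups whose sizes are distinct powers of two. The union of a group of size $2^i$ is a piece of shape $(2^i,\tau)$, so shapes remain distinct. Each entry of a shape has at most $dt+1$ possible values. ∎

Let $\nu$ be a distribution on $\mathcal X$. Set aside the points with $\nu(x)<1/(nM^d)$, whose total mass is at most $1/n$. The *profile* of any other point is
$$\big(\lfloor\log_2(1/\nu(A_h(x)))\rfloor\big)_{h=1}^H .$$
Group the points by their profile and by the parities of their $dH$ digits. Then apply Lemma 1 to each group. The resulting sets are the *strata* of $\nu$.

A profile is a nondecreasing sequence of integers between $0$ and $(d+1)tH$. There are therefore at most $\binom{(d+1)tH+H}{H}\le(Ct)^H$ profiles, and the number of strata is at most
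$$s_n:=(Ct^2)^H\le n^{C\varepsilon(\Lambda)} .\tag{2}$$

### B. Trees with Inherited Labels

A DDT recursively halves cells, each time along a coordinate of its choice. We put a label $\ell(A)=\pm1$ on every node, including internal nodes, and the tree predicts the label of the leaf. Let $\mathrm{Ch}(T)$ be the set of nodes whose label differs from that of their parent. The root is compared with $+1$. Then
$$T=1+2\sum_{A\in \mathrm{Ch}(T)}\ell(A)\,\mathbb I_A .\tag{3}$$
The penalty of $T$ in a stratum $S$ is
$$\Phi_S(T)=\sum_{A\in\mathrm{Ch}(T)}\omega\big(\nu(A\cap S)\big),\qquad \omega(p)=\sqrt{\frac{8p\lambda}{n}}+\frac{2\lambda}{n}.$$
Given an estimate $\hat\sigma$ of the signed mass $\sigma(x)=\theta(x)\nu(x)$, classify the points of $S$ by
$$\widehat T_S=\arg\min_T\Big\{-\frac12\sum_{x\in S}\hat\sigma(x)T(x)+\Phi_S(T)\Big\}.\tag{4}$$
Points that were set aside receive the label $+1$. All ties, here and in Lemma 1, are broken in a fixed order.

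### C. Two Discrimination Rules

The rule $\hat f_\mu$ is given the marginal. It takes $\nu=\mu$ and $\hat\sigma(x)=n^{-1}\sum_{i:X_i=x}Y_i$.

The rule $\hat f$ uses only the training sample. To classify a query $X_0$, it takes $\nu$ to be the empirical distribution of $X_0,X_1,\dots,X_n$, and sets
$$\hat\sigma(x)=\frac2{n+1}\sum_{i\ge1:\,X_i=x}\xi_iY_i ,$$
where the $\xi_i$ are independent and uniform on $\{0,1\}$.

## III. Risk Bounds for Stratified Trees

Define the oracle risk by summing over the strata of $\nu$:
$$\Omega(\nu,\theta)=\sum_S\min_T\big\{\mathcal E_{(\nu,\theta)}(T;S)+2\Phi_S(T)\big\}.$$
Taking $T\equiv1$ shows that $\Omega\le1$.

**Theorem 1** *For every $P=(\mu,\theta)$ on $\mathcal X\times\{\pm1\}$,*
$$r(\hat f_\mu,P)\le\Omega(\mu,\theta)+\frac2n,\qquad r(\hat f,P)\le2\,\mathbb E\,\Omega(\hat\mu,\theta)+\frac2n .$$

**Remark 1** Use the same tree $T$ in every stratum, with all internal labels $+1$. Jensen's inequality gives
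$$r(\hat f,P)\le2\,\mathcal E_P(T)+4s_n\sum_{A\text{ leaf of }T}\omega(\mu(A))+\frac2n .$$
This is the oracle inequality of [1, Theorem 3] up to a factor $Cs_n$. For $\Lambda=\Lambda_n$ that factor is $n^{o(1)}$. Stratification therefore preserves the exponents in the upper bounds of [1], including those for feature rejection.

## IV. Lower Bounds Under Rearrangement

### A. The Benchmark

Given $(\nu,\theta)$, call $\theta'$ a *$\Lambda$-rearrangement* of $\theta$ if there are a set $E\subseteq\operatorname{supp}\nu$, a map $\phi:E\to\mathcal X$, a function $w:E\to[0,1]$ and a sign $\zeta$ such that

**R1** $\ \Lambda^{-1}|x-y|\le|\phi(x)-\phi(y)|\le\Lambda|x-y|$ for all $x,y\in E$;

**R2** $\ \nu(x)/2\le\nu(\phi(x))\le2\nu(x)$ for all $x\in E$;

**R3** $\ \theta'(\phi(x))=\zeta\,w(x)\theta(x)$ for all $x\in E$, and $\theta'=0$ off $\phi(E)$.

Multiplying by $w(x)$ amounts to replacing the label by a fair coin with probability $1-w(x)$. The marginal is unchanged. Define
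$$r^*_\Lambda(\nu,\theta)=\mathfrak M\big(\{(\nu,\theta'):\theta'\text{ is a $\Lambda$-rearrangement of }\theta\}\big),\qquad \bar r_\Lambda(\mu,\theta)=\mathbb E\,r^*_\Lambda(\hat\mu,\theta).$$
A rule attaining $r^*_\Lambda$ may be designed with full knowledge of $\nu$ and $\theta$, and with unlimited computation. The second benchmark is meant for learners who are not given $\mu$. It retains only the geometry present in a sample.

### B. The Oracle Risk Is a Lower Bound

**Theorem 2** *For every $(\nu,\theta)$ on $\mathcal X\times\{\pm1\}$,*
$$r^*_\Lambda(\nu,\theta)\ \ge\ n^{-C\varepsilon(\Lambda)}\,\Omega(\nu,\theta).$$

The hard family in the proof is built from the given $\theta$. Its maps permute a single stratum, so the theorem remains true if rearrangements must also preserve profiles.

### C. The Price of Adaptivity

**Theorem 3** *There is a marginal $\mu$, uniform on a subset of $\mathcal X$, with the following property. For every rule $\tilde f$, even one depending on $\mu$, there is a distribution $P=(\mu,\theta)$ with*
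$$r(\tilde f,P)\ \ge\ n^{c\,\varepsilon(\Lambda)}\max\{r^*_\Lambda(P),\ \bar r_\Lambda(P)\}+\frac2n .$$

The marginal consists of many Cantor sets, no two of which have large $\Lambda$-bi-Lipschitz equivalent subsets. A learner who knows $\theta$ up to rearrangement can tell the label of a set from its shape, apart from one global sign. A learner without that knowledge must estimate each label separately.

## V. Adaptive Rates for Stratified Trees

### A. Adapting to Every Distribution

Theorems 1 and 2 together give the main result.

**Theorem 4** *Let $n\ge n_0$, $n\le M\le n^a$ and $\Lambda_0\le\Lambda\le\Lambda_n$. For every $P=(\mu,\theta)$ on $\mathcal X\times\{\pm1\}$,*
$$r(\hat f_\mu,P)\le n^{C\varepsilon(\Lambda)}\,r^*_\Lambda(P)+\frac2n,\qquad r(\hat f,P)\le n^{C\varepsilon(\Lambda)}\,\bar r_\Lambda(P)+\frac2n .$$

By Theorem 3, no rule can improve either exponent by more than a constant factor.

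The result also applies to classes. For a class $\mathcal D$, let $\mathcal D^+$ consist of all $\Lambda_n$-rearrangements of pairs $(\nu,\theta)$ such that $(\mu,\theta)\in\mathcal D$ and $\nu$ is close to $\mu$.

**Corollary 1** *Take $\Lambda=\Lambda_n$. For every class $\mathcal D$ of distributions on $\mathcal X\times\{\pm1\}$,*
$$\sup_{P\in\mathcal D}r(\hat f,P)\le e^{C\sqrt{\log n\log\log n}}\;\mathfrak M(\mathcal D^+)+\frac4n .$$

*Proof:* Apply Theorem 1. When $\hat\mu$ is close to $\mu$, use Theorem 2 and $r^*_\Lambda(\hat\mu,\theta)\le\mathfrak M(\mathcal D^+)$. Otherwise use $\Omega\le1$. ∎

Thus $\hat f$ attains the minimax exponent, up to the term $4/n$, whenever enlarging $\mathcal D$ to $\mathcal D^+$ leaves that exponent unchanged.

The enlargement is mild for hypotheses of the kind used in [1]. By closeness and **R1**, each of the following passes from $\mathcal D$ to $\mathcal D^+$, with $c_0$ multiplied by at most a fixed power of $\Lambda_n$:

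- *Dimension:* every cell with all sides equal to $\rho$ has mass at most $c_0(\rho^k+\lambda/n)$.
- *Box counting:* for each $\rho\le1$, the points within distance $\rho$ of a point where $\theta$ has the opposite sign can be covered by $c_0\rho^{-D}$ sets of diameter $\rho$.
- *Exclusion of low noise:* $|\theta(x)|\le c_0|x-y|^{\kappa-1}$ whenever $\theta(x)\theta(y)<0$.

### B. When the Data Lie on Several Manifolds

Fix $2\le d^*\le d$ and $c_0\ge1$. Let $\mathcal D_{\rm MIX}$ consist of the distributions $P=P_1+\dots+P_{d^*}$, where $P_k$ is a nonnegative measure with feature marginal $\mu_k$ and a Bayes classifier $f_k$. For every $k$ and every dyadic $m\le M$, we require the following of the cells with all sides $1/m$.

**M1** Each has $\mu_k$-mass at most $c_0m^{-k}$.

**M2** At most $c_0m^k$ of them meet $\operatorname{supp}\mu_k$.

**M3** The restriction of $f_k$ to $\operatorname{supp}\mu_k$ is nonconstant in at most $c_0m^{k-1}$ of them.

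The components may intersect or contain one another, and their labels may conflict. No lower bound on any density is assumed.

**Theorem 5** *Take $\Lambda=\Lambda_n$. Then*
$$c\,n^{-1/d^*}\le\mathfrak M(\mathcal D_{\rm MIX})\le\sup_{P\in\mathcal D_{\rm MIX}}r(\hat f,P)\le n^{-1/d^*+o(1)} .$$

**Proposition 1** *Let $d=d^*=2$, and let $\widehat T_n$ be the rule of [1], with the penalty in its equation (9) and confidence parameter $1/n$. There is $P\in\mathcal D_{\rm MIX}$ with $r(\widehat T_n,P)\ge c\,n^{-1/3}$.*

In this example a weakly negative line runs through a positive square. An ordinary DDT has to cut out the line piece by piece, and each piece has too little signal to pay its penalty. Stratification pools the pieces before looking at their labels.

## VI. Computational Considerations

Let $N$ be the size of the support of $\nu$. The profiles and the partition of Lemma 1 take $O(NH)$ dictionary operations.

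Problem (4) is solved by the dynamic program of [3] with one extra bit of state. Let $W_s(A)$ be the optimal cost inside $A$ when its parent has label $s$. Let $A^{i,0},A^{i,1}$ be the halves of $A$ along coordinate $i$. Then
$$W_s(A)=\min_{s'=\pm1}\Big[\mathbb I\{s'\ne s\}\,\omega(\nu(A\cap S))+\min\Big\{-\tfrac{s'}2\hat\sigma(A\cap S),\ \min_i\big(W_{s'}(A^{i,0})+W_{s'}(A^{i,1})\big)\Big\}\Big].$$
Cells that miss $S$ have value zero, and each point lies in $(L+1)^d$ cells. All strata together therefore take $O(dN(L+1)^d)$ dictionary operations.

For $\hat f$ we have $N\le n+1$, so the cost is nearly linear in $n$. Its strata depend on the query, however, so this cost is incurred for each query. The rule $\hat f_\mu$ is fitted once.

## VII. Conclusions

In fixed dimension and at polynomial precision, one tree-based rule matches the rearrangement benchmark at every distribution up to a subpolynomial factor. The order of the logarithm of that factor is optimal. The source of the loss is the number of essentially different ways in which mass can branch across scales. That count governs both the number of strata and the size of the family in Theorem 3.

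The constants in the exponents are not determined, and ours grow with the ambient dimension. It also remains open whether the guarantee for $\hat f$ can be achieved with polylogarithmic time per query.

## VIII. Proofs

### A. Proof of Theorem 1

Suppose that
$$|\hat\sigma(A\cap S)-\sigma(A\cap S)|\le\omega(\nu(A\cap S))\quad\text{for all cells $A$ and strata $S$.}\tag{5}$$
We have $\mathcal E(T;S)=\frac12\sum_{x\in S}(|\sigma(x)|-\sigma(x)T(x))$. By (3) and (5), this equals $-\frac12\sum_{x\in S}\hat\sigma(x)T(x)$, plus a term not depending on $T$, plus an error of magnitude at most $\Phi_S(T)$. Hence (4) gives
$$\mathcal E(\widehat T_S;S)\le\mathcal E(T;S)+2\Phi_S(T)\quad\text{for every }T.$$
The total excess risk on the strata is then at most $\Omega(\nu,\theta)$.

For $\hat f_\mu$, Bernstein's inequality shows that each instance of (5) fails with probability at most $2e^{-\lambda}$. There are at most $M^d(2M)^d$ instances, so (5) fails with probability at most $1/n$. The points set aside contribute at most another $1/n$.

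For $\hat f$, draw $(X_0,Y_0)$ from $P$ and an additional coin $\xi_0$. Let $f^\circ$ be the classifier obtained by including the term $i=0$ in $\hat\sigma$. Condition on $X_0,\dots,X_n$, which fixes $\nu=\hat\mu$. No point of its support is set aside. The variables $\xi_iY_i\in[-1,1]$ are independent with means $\theta(X_i)/2$. By Hoeffding's inequality, (5) again fails with probability at most $1/n$. Thus
$$\mathbb E\,\mathcal E_{(\hat\mu,\theta)}(f^\circ)\le\mathbb E\,\Omega(\hat\mu,\theta)+1/n .$$

Put $Z_i=|\theta(X_i)|\,\mathbb I\{f^\circ(X_i)\theta(X_i)<0\}$. The classifier $f^\circ$ is a symmetric function of the triples $(X_i,Y_i,\xi_i)$, so the left side above equals $\mathbb EZ_0$. When $\xi_0=0$ we have $f^\circ(X_0)=\hat f(X_0)$. Therefore $r(\hat f,P)=\mathbb E[Z_0\mid\xi_0=0]\le2\,\mathbb EZ_0$. ∎

### B. Proof of Theorem 2

Fix a stratum $S$. In this proof we consider only cubes that meet $S$, and the points of a cube are its points in $S$. Every level-$h$ cube has the same number $N_h$ of points, and $N_h=b_hN_{h+1}$. Let $\nu_0=\min_{x\in S}\nu(x)$. Since profiles agree on $S$, we have $\nu_0\le\nu(x)\le2\nu_0$ there.

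For each cube put $\kappa(A)=\sqrt{\nu(A\cap S)/n}$. For $s=\pm1$, define from the bottom up
$$\alpha_s(A)=\begin{cases}\nu(x)\,(s\theta(x))_+&\text{if $A=\{x\}$ has level }H,\\[2pt] \sum_{A'\text{ child of }A}v_s(A')&\text{otherwise,}\end{cases}\qquad v_s(A)=\min\{\alpha_s(A),\kappa(A)\}.$$
Let $v(A)=\min\{v_+(A),v_-(A)\}$, which vanishes at level $H$, and let
$$\Gamma=\max\Big\{v_-(\mathcal X),\ \max_{h<H}\sum_{A\text{ of level }h}v(A)\Big\}.$$

For every $A$ and $s$ there is a function $g_s$ on $A$ with
$$0\le g_s\le(s\theta)_+,\qquad\sum_{A}g_s\nu=v_s(A),\qquad\sum_{A'}g_s\nu\le\kappa(A')\ \text{ for all cubes }A'\subseteq A.\tag{6}$$
At a point, start from $(s\theta)_+$. At any other cube, start from the sum of the children's functions. In both cases multiply by $v_s(A)/\alpha_s(A)$, with $0/0=0$.

We bound the oracle risk above, and the benchmark below, in terms of $\Gamma$.

**Lemma 2** $\ \min_T\{\mathcal E(T;S)+2\Phi_S(T)\}\le10\lambda B^{d/2}(H+1)\,\Gamma$.

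*Proof:* Label the cubes from the top down, starting from the label $+1$. A cube that inherits $s$ switches to $-s$ exactly when $\alpha_{-s}(A)>\kappa(A)$. Let $V_s(A)$ be the resulting excess risk in $A$, plus the sum of $\kappa$ over the switching cubes in $A$, including $A$ itself. We claim that
$$V_s(A)\le v_{-s}(A)+B^{d/2}\sum_{A'\subseteq A}v(A').\tag{7}$$

Use induction from the bottom, and let $U$ be the part of the last term that comes from strict descendants of $A$. If $A$ does not switch, then
$$V_s(A)\le\alpha_{-s}(A)+U=v_{-s}(A)+U.$$
If it switches, then
$$V_s(A)\le\kappa(A)+\alpha_s(A)+U,$$
where $\kappa(A)=v_{-s}(A)$ and $v(A)=v_s(A)$. It remains to check that $\alpha_s(A)\le B^{d/2}v_s(A)$. If $A$ has level $H$, then $\alpha_s(A)=0$. Otherwise Cauchy–Schwarz gives
$$\alpha_s(A)\le\sum_{A'\text{ child of }A}\kappa(A')\le B^{d/2}\kappa(A),$$
which suffices. This proves (7).

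Insert binary splits between consecutive levels, with each new node inheriting its parent's label. This gives a DDT whose label changes are the switching cubes. A switching cube satisfies $\nu(A\cap S)\ge\alpha_{-s}(A)>\kappa(A)$, so $\nu(A\cap S)>1/n$. Hence $\omega(\nu(A\cap S))\le5\lambda\kappa(A)$. The quantity in the lemma is therefore at most $10\lambda V_+(\mathcal X)$, and (7) completes the proof. ∎

An *isomorphism* between two cubes of the same level is a bijection of their points that maps subcubes onto subcubes of the same level. Because $S$ is regular, a uniformly random isomorphism is obtained by matching the children uniformly at random and continuing independently within each matched pair.

Every automorphism of $S$ satisfies **R1** and **R2**. Condition **R2** is immediate. For **R1**, suppose the deepest cube containing two distinct points $x,y$ has level $h$. Their next digits differ in some coordinate, and by parity they differ by at least $2$. Hence
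$$B^{H-h-1}<M|x-y|<B^{H-h}.$$
An automorphism preserves $h$, and $B\le\Lambda$.

Set $\delta=(10\cdot2^HHB^d)^{-1/2}$. For $g:S\to[0,1]$ and a level-$h$ cube $A$, put
$$z(A)=\sqrt{n\nu_0/N_h}\ \sum_{x\in A}g(x).$$

**Lemma 3** *Suppose $z\le\delta$ on all cubes. If $\pi$ is a uniformly random isomorphism between level-$h$ cubes $A$ and $A'$, then*
$$\mathbb E\exp\Big(2n\nu_0\sum_{x\in A}g(x)g(\pi x)\Big)\le\exp\big(2^{H-h+1}z(A)z(A')\big).$$

*Proof:* For $h=H$ the two sides are equal. For $h<H$, condition on the matching $i\mapsto j(i)$ of the children. By independence and induction, the conditional expectation is at most $e^Z$, where
$$Z=2^{H-h}\sum_iz(A_i)z(A'_{j(i)})\le2^HB^d\delta^2\le1 .$$
Since $z(A)=b_h^{-1/2}\sum_iz(A_i)$, we have $\mathbb EZ=2^{H-h}z(A)z(A')$. Finally, $\mathbb Ee^Z\le1+2\,\mathbb EZ\le e^{2\mathbb EZ}$. ∎

**Lemma 4** $\ r^*_\Lambda(\nu,\theta)\ge\delta\,\Gamma/24$.

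*Proof:* Fix $h<H$. In each level-$h$ cube $A$, take the functions $g_\pm$ of (6). They satisfy $\nu_0\sum_Ag_\pm\ge v(A)/2$. Scale them down so that equality holds, and put $g=\frac\delta3(g_++g_-)$. A cube $A'\subseteq A$ with $N$ points has $\kappa(A')\le\sqrt{2\nu_0N/n}$, so
$$z(A')\le\frac{2\sqrt2}{3}\,\delta\le\delta .$$
Lemma 3 therefore applies to the function $g\,\mathbb I_A$. For that function, $z$ can only decrease on passing to ancestors of $A$.

Let $\phi$ act on the level-$h$ cubes by independent uniform automorphisms. Define
$$\theta_\phi(\phi x)=g(x)\operatorname{sign}\theta(x)\quad(x\in S),\qquad\theta_\phi=0\ \text{ off }S.$$
Each $\theta_\phi$ is a $\Lambda$-rearrangement of $\theta$. We bound the average risk of an arbitrary rule $\tilde f$ under this prior.

Fix a level-$h$ cube $A$ and condition on $\phi$ outside $A$. Let $Q_0$ be the law of the sample when $\theta_\phi$ is replaced by zero on $A$. Fix $x\in A$, and condition also on the matchings of children at all the cubes in $A$ that contain $x$. These determine $\phi x$. Let $Q$ be the resulting conditional law of the sample. We show that
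$$\|Q-Q_0\|_{\rm TV}\le1/4.\tag{8}$$

Given $\phi$, the likelihood ratio with respect to $Q_0$ is $\prod_{i:X_i\in A}(1+Y_i\theta_\phi(X_i))$. If $\phi$ and $\phi'$ are conditionally independent copies, then
$$1+\chi^2(Q,Q_0)=\mathbb E\Big(1+\sum_{y\in A}\nu(y)\theta_\phi(y)\theta_{\phi'}(y)\Big)^n\le\mathbb E\exp\Big(2n\nu_0\sum_{y\in A}g(y)\,g(\phi'^{-1}\phi y)\Big).$$

The cube $A$ is partitioned into $\{x\}$ and the subcubes that do not contain $x$ but whose parents do. There are at most $HB^d$ parts. The map $\phi'^{-1}\phi$ acts on them by independent uniform automorphisms. By Lemma 3,
$$1+\chi^2(Q,Q_0)\le\exp\big(HB^d\,2^{H+1}\delta^2\big)=e^{1/5}<5/4 .$$
Since total variation is at most $\frac12\sqrt{\chi^2}$, this proves (8).

Now average over the matchings along the path to $x$. The point $\phi x$ is uniform on $A$, and $Q_0$ does not depend on these matchings. Put
$$p=\frac1{N_h}\sum_{y\in A}Q_0\big(\tilde f(y)=-1\big).$$
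By (8), the rule errs at $\phi x$ with probability at least $p-\frac14$ if $\theta(x)>0$, and at least $1-p-\frac14$ if $\theta(x)<0$. An error costs at least $\nu_0g(x)$. The sum of $\nu_0g$ over the points of either sign is $\delta v(A)/6$. The expected excess risk in $A$ is therefore at least
$$\frac{\delta v(A)}6\Big(p-\frac14+1-p-\frac14\Big)=\frac{\delta v(A)}{12}.$$
Summing over $A$ gives $r^*_\Lambda\ge\frac\delta{12}\sum_{A\text{ of level }h}v(A)$.

For the remaining term of $\Gamma$, take $A=\mathcal X$ and $g=\frac\delta3g_-$, with $g_-$ as in (6). Then $\nu_0\sum g\ge\delta v_-(\mathcal X)/6$. Multiply $\theta_\phi$ by an independent uniform sign $\zeta$. Inequality (8) holds conditionally on either sign, so the rule errs at each $\phi x$ with $g(x)>0$ with probability at least $\frac12-\frac14$. Hence $r_\Lambda^*\ge\delta v_-(\mathcal X)/24$. ∎

Combine Lemmas 2 and 4 and sum over the strata:
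$$\Omega(\nu,\theta)\le C\,s_n\,\lambda\,B^d\,2^{H/2}H^{3/2}\;r^*_\Lambda(\nu,\theta).$$
By (1) and (2), the factor on the right is at most $n^{C\varepsilon(\Lambda)}$. ∎

### C. Proof of Theorem 3

Let $q$ be the largest integer with $q^q\le\Lambda$. For $\Lambda_0$ large we have $q\ge16$ and $\log q\ge c\log\log\Lambda$. Put $D=\lceil8\Lambda^2\rceil$, and let $J$ be the largest even integer with $2D^{3J}\le n$. Then $J\ge c\log n/\log\Lambda$.

A Hamming ball of radius $J/2$ in $\{0,\dots,q-1\}^J$ has at most $2^Jq^{J/2}$ elements. A greedy choice therefore gives words $u^0,\dots,u^{K-1}$ at pairwise Hamming distance at least $J/2$, with
$$(q/4)^{J/2}\le K\le q^J .$$
For each $k$ define branching numbers
$$b^k_{2i-1}=q^{u^k_i},\qquad b^k_{2i}=q^{\,q-u^k_i}\qquad(1\le i\le J),$$
all at most $\Lambda$, and the set of integers
$$F_k=\Big\{2kD^{2J}+\sum_{h=1}^{2J}j_hD^{2J-h}:\ 0\le j_h<b^k_h\Big\}.$$
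These integers are less than $2D^{3J}\le M$. Divide them by $M$ and place them on the first coordinate axis. Each $F_k$ has $N=q^{qJ}$ points. Let $\mu$ be uniform on the union, which has $KN\le D^J\le n^{1/3}$ points.

**Lemma 5** *A map satisfying **R1** from a subset of $\bigcup_kF_k$ into $\bigcup_kF_k$ sends at most $q^{-J/2}KN$ points out of their own set.*

*Proof:* Work in integer units. Two points of one set that first differ in digit $h$ are at distance between $\frac12D^{2J-h}$ and $\Lambda D^{2J-h}$. Points of different sets are at distance at least $D^{2J}$. Consecutive ranges are separated by a factor of at least $D/(2\Lambda)>\Lambda$. The map therefore preserves both membership in a common set and the position of the first differing digit.

Consequently, the part of $F_k$ in the domain is sent into a single set $F_l$. At digit $h$, the digit tree of this part branches at most $\min(b^k_h,b^l_h)$ ways. If $l\ne k$, its size is at most
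$$\prod_h\min(b^k_h,b^l_h)=N\,q^{-\sum_i|u^k_i-u^l_i|}\le N\,q^{-J/2}.\qquad∎$$

Let $\beta=\frac14\sqrt{K/n}$. For $\tau\in\{\pm1\}^K$, let $f_\tau=\tau_k$ on $F_k$, and let $P_\tau=(\mu,\beta f_\tau)$.

*The benchmarks are small.* Let $\nu$ be close to $\mu$. Since $\mu(x)\ge n^{-1/3}$ on the support, we have $\nu\le3\mu$. By Lemma 5, under any rearrangement of $(\nu,\beta f_\tau)$, one of the classifiers $\pm f_\tau$ has excess risk at most $3\beta q^{-J/2}$.

Choose between these two by the sign of the empirical mean $\hat\Delta$ of $Yf_\tau(X)$, and let $\Delta$ be its expectation. A wrong choice costs $|\Delta|$ and requires $|\hat\Delta-\Delta|\ge|\Delta|$. Its expected cost is thus at most $\mathbb E|\hat\Delta-\Delta|\le n^{-1/2}$. Allowing also for the event that $\hat\mu$ is not close to $\mu$, we obtain
$$\max\{r^*_\Lambda(P_\tau),\bar r_\Lambda(P_\tau)\}\le3\beta q^{-J/2}+2n^{-1/2}\le11\,\beta\,(q/4)^{-J/4}.\tag{9}$$

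*No rule is good for every $\tau$.* Fix all signs except $\tau_k$. For either value of $\tau_k$, compare the law of the sample with the law in which the labels on $F_k$ are fair coins. The $\chi^2$ divergence is
$$(1+\beta^2/K)^n-1\le e^{1/16}-1<1/4,$$
so the total variation distance is at most $1/4$. Under uniform $\tau$, any rule therefore misclassifies each point with probability at least $1/4$. For some $\tau$,
$$r(\tilde f,P_\tau)\ge\beta/4\ge\beta/8+2/n .$$
Comparison with (9) gives the ratio $(q/4)^{J/4}/88$. By (1) and the bounds on $q$ and $J$, this is at least $n^{c\varepsilon(\Lambda)}$ for $n\ge n_0$. ∎

### D. Proof of Theorem 5

Let $m$ be the dyadic integer with $n^{1/d^*}\le m<2n^{1/d^*}$.

*Lower bound.* Use one component, uniform on a $d^*$-dimensional coordinate face. Divide the face into cells of side $1/m$. Give independent uniform noiseless labels to the $m^{d^*-1}$ cells of one layer, and the label $+1$ to the rest. Conditions **M1**–**M3** hold. Each cell is empty with probability at least $(1-1/n)^n\ge1/4$, so every rule has average excess risk at least $1/(8m)$.

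*Upper bound.* For each $k$ construct a tree $T_k$ as follows. Whenever $f_k$ is nonconstant on the part of $\operatorname{supp}\mu_k$ in a cell, halve that cell in all coordinates. Stop at side $1/m$. Label the leaves by $f_k$ where it is constant, and label all other nodes $+1$.

By **M3** there are at most $C2^{j(k-1)}$ leaves of side $2^{-j}$. Together with **M1**, this gives
$$\mu_k(T_k\ne f_k)\le\frac Cm,\qquad\#\text{leaves}\le Cm^{d^*-1},\qquad\sum_{A\text{ leaf}}\sqrt{\mu_k(A)}\le Cm^{d^*/2-1}\log n.\tag{10}$$

Let $h$ be the deepest level whose cubes have side $\rho\ge(\lambda/n)^{1/d^*}$. Then $1/m\le\rho\le B(\lambda/n)^{1/d^*}$. Let $C_1\ge2d^*c_0+2$ be a fixed power of two. Define $\hat k(x)$ to be the largest $k\in\{1,\dots,d^*\}$ with $\hat\mu(A_h(x))\le C_1\rho^k$, or $1$ if there is none. The thresholds are powers of two, so $\hat k$ is determined by the profile and is constant on each stratum.

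Generate each of the $n+1$ sample points together with the index of its component. Call a point from component $k$ *misassigned* if $\hat k\ne k$ there. There are two cases.

- If $\hat k>k$, the point lies in one of at most $c_0\rho^{-k}$ cubes of empirical mass at most $C_1\rho^{k+1}$. Such points form a fraction at most $C\rho$ of the sample.
- If $\hat k<k$ and $\hat\mu$ is close to $\mu$, the point's cube meets the support of a component of dimension less than $k$. Otherwise its empirical mass would be at most $2d^*c_0\rho^k+2\lambda/n\le C_1\rho^k$. By **M2** there are at most $C\rho^{-(k-1)}$ such cubes, and by **M1** their total $\mu_k$-mass is at most $C\rho$.

The expected fraction of misassigned points is thus at most $C\rho$.

In $\Omega(\hat\mu,\theta)$, use $T_k$ on the strata where $\hat k=k$. Call the resulting classifier $f$. It depends only on the feature vectors. At any $x$, its excess loss $(-f(x)\theta(x))_+$ is at most
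$$\sum_k\frac{\mu_k(x)}{\mu(x)}\,\mathbb I\{f(x)\ne f_k(x)\}.$$
Hence $\mathbb E\,\mathcal E_{(\hat\mu,\theta)}(f)$ is at most the expected fraction of points at which $f$ disagrees with the Bayes classifier of their component. By (10) and the bound on misassignment, this is at most $C\rho$.

For the penalty, split $\hat\mu(A\cap\{\hat k=k\})$ into points of component $k$ and misassigned points. Jensen's inequality, Cauchy–Schwarz and (10) give
$$\mathbb E\sum_{A\text{ leaf of }T_k}\sqrt{\hat\mu(A\cap\{\hat k=k\})}\le Cm^{d^*/2-1}\log n+C\sqrt{m^{d^*-1}\rho}\le C\sqrt n\,\rho\log n .$$
Also $m^{d^*-1}\lambda/n\le C\lambda\rho$. Summing over at most $s_n$ strata yields
$$\mathbb E\,\Omega(\hat\mu,\theta)\le Cs_n\rho\log^2n=n^{-1/d^*+o(1)}.$$
Theorem 1 completes the proof. ∎

### E. Proof of Proposition 1

Spread mass $1/2$ uniformly on the diagonal of $\mathcal X$ and mass $1/2$ uniformly off it. Let $\beta=n^{-1/3}$. Take $\theta=-\beta$ on the diagonal and $\theta=1$ elsewhere. This distribution belongs to $\mathcal D_{\rm MIX}$.

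The rule of [1] minimizes the empirical risk $\widehat R_n(T)$ plus
$$\Phi_n(T)=\sum_{A\text{ leaf}}\sqrt{2\hat p'_A\,l_A/n}.$$
We use three facts about this penalty.

- The code lengths satisfy $l_A\ge1$ and $\sum_Ae^{-l_A}\le1/(2n)$, and $l_A\le C\log n$ at the root.
- We have $4\hat p_A\le\hat p'_A$, where $\hat p_A$ is the empirical mass of $A$, and $\hat p'_A\le4$ at the root.
- With probability at least $1-1/n$, we have $\hat p'_A\ge\mu(A)$ for all $A$ [1, Lemma 1].

Conditionally on the features, Hoeffding's inequality and a union bound show that, with probability at least $1-1/(2n)$,
$$\frac1n\sum_{i:X_i\in A}\big(\theta(X_i)-Y_i\big)\le\sqrt{2\hat p_A\,l_A/n}\quad\text{for all }A.$$
Work on both events. Summing over the negative leaves of any tree $T$ gives
$$\widehat R_n(+1)-\widehat R_n(T)\le\beta+\tfrac12\Phi_n(T).$$
Comparing $\widehat T_n$ with the constant tree $+1$ therefore yields
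$$\Phi_n(\widehat T_n)\le2\beta+C\sqrt{\log n/n}\le C\beta.$$

Let $t_A$ be the fraction of the diagonal lying in a leaf $A$ of $\widehat T_n$. Since $\hat p'_A\ge t_A/2$, we obtain $\sum_A\sqrt{t_A}\le C\beta\sqrt n$.

If the negative leaves contain less than half of the diagonal, the excess risk is at least $\beta/4$. Otherwise, Hölder's inequality over those leaves gives
$$\sum t_A^2\ \ge\ \frac{(\sum t_A)^3}{(\sum\sqrt{t_A})^2}\ \ge\ \frac c{\beta^2n}=c\,n^{-1/3}.$$
A rectangle containing $j$ diagonal points contains at least $j^2-j$ off-diagonal points. The negative leaves therefore misclassify off-diagonal mass at least $\frac12(\sum t_A^2-1/M)\ge c\,n^{-1/3}$. In both cases the excess risk is at least $c\,n^{-1/3}$, on an event of probability at least $1-2/n$. ∎
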